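# Recommendation Systems That Never See a Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most users never tell a recommendation system how their choice turned out, although they may tell each other. We study the innkeeper model of Bahar, Smorodinsky and Tennenholtz, in which each agent sees his predecessor's action and reward, with a mediator that sees actions only. We show that this mediator can still learn, without payments, for every pair of mutually absolutely continuous reward distributions. The cost of learning is governed by the most discouraging rewards. With $N$ agents, the optimal regret is of order $\log N$ for binary rewards and $\log^2N$ for exponential rewards, and we find both leading constants. For Gaussian rewards it is $N^{1/3+o(1)}$.

## 1 Introduction

A recommendation system (a 'mediator') learns from the people it advises (the 'agents'). It would like them to try an uncertain option, while each of them wants only a good outcome for himself. Kremer, Mansour and Perry [10] and Mansour, Slivkins and Syrgkanis [12] showed how a mediator can resolve this conflict by knowing more than the agents do. Bahar, Smorodinsky and Tennenholtz [2] let every agent see the action and reward of the agent before him. For a safe arm and a risky arm with binary rewards, they built an incentive compatible and approximately optimal mediator with an arbitrarily small budget. They call it the innkeeper, after a host who cannot eat at the new restaurant himself and whose guests meet at check-in.

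In these papers the mediator observes every reward, and talk among agents is an obstacle. The mediator also observes rewards in recent work on agents with outside information [4]. Yet a booking site records every booking and receives few reviews. So suppose that the innkeeper sees where each guest dines, but only the next guest hears whether the meal was good. Can the innkeeper still learn, and at what cost?

We call such a mediator *blind*. Talk among agents is now its only source of information, since without it all actions would be independent of the state. It learns about a reward only by making the next agent's choice depend on that reward. Our results are as follows.

- A blind mediator can always achieve regret $o(N)$ without payments. Thus the guarantee of [2] needs neither reward feedback, nor money, nor binary rewards.
- We determine the optimal regret in three regimes, which depend on the lower end of the likelihood ratio. It is logarithmic if that end is an atom. It is a higher power of the logarithm if that end is a polynomial edge. It is a power of $N$ if the log-likelihood ratio has a Gaussian-type tail.
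- A fixed budget has no first-order effect in the first regime, changes the constant in the second, and changes the exponent in the third.

A blind mediator with obedient agents has regret $O(\log N)$ in all three regimes, so the larger rates are due to incentives.

Designers who see only actions have been studied by Glazer, Kremer and Perry [6], Smith, Sørensen and Tian [15], and Komiyama and Noda [9]. Their agents have their own sources of information. Here an agent has a signal only if his predecessor took the risky arm. An agent who reveals bad news by leaving that arm cuts off the supply of signals, and his successor must be persuaded to restore it. Wolitzky [17] studies learning from others' outcomes without a mediator.

We borrow several ideas. Repeated switching between the arms, and a coin that hides what the mediator already knows, come from [2]. Uncertain arrival times are used there and in [14]. Our lower bounds start from a quantitative form of the improvement principle of social learning [1, 3, 13], which says that an agent can always copy the action he sees. We combine it with the change-of-measure argument for bandits [5, 11]. The test that our mediator runs is Wald's [16].

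## 2 Model

There are $N$ agents and two arms, $R$ (risky) and $S$ (safe). The state is $\omega\in\{H,L\}$, with $P(H)=q\in(0,1)$. Arm $S$ pays $b$. At stage $j$, arm $R$ pays $t^j$. Given $\omega$, the $t^j$ are independent with distribution $F_\omega$ and finite mean $p_\omega$. Put
$$w_H=q(p_H-b),\qquad w_L=(1-q)(b-p_L),\qquad r=w_H/w_L .$$
We make three assumptions, of which the first two are those of [2]:

- $p_H>b>p_L$.
- The risky arm is better a priori, that is, $r>1$.
- $F_H$ and $F_L$ are mutually absolutely continuous. We write $\Lambda=dF_H/dF_L$ and $\lambda=\operatorname{ess\,inf}\Lambda\in[0,1)$.

The order of arrival is uniformly random, and agents are not told their stage. Let $a^j$ be the action at stage $j$. Each agent sees a private message, together with his predecessor's action and reward. The first agent sees that he has no predecessor. Agents send no reports to the mediator.

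A **blind mediator** chooses the stage-$j$ message from a countable set, as a function of $a^1,\dots,a^{j-1}$ and an independent random input $\phi$. A message $m$ specifies a nonnegative subsidy for each arm, and a *plan*, which is the probability of pulling $S$ as a function of what the agent sees. We may assume that $m$ also states the predecessor's action, or that there is no predecessor. If that action is $R$, we call $m$ an *$R$-message*. Its plan is then a function $\pi_m(x)$ of the predecessor's reward $x$.

Let $n_\omega(m)$ be the expected number of times $m$ is sent in state $\omega$ when all plans are followed. Given $\omega$, the draw $t^{j-1}$ is independent of $(\phi,a^1,\dots,a^{j-1})$. So an agent who receives an $R$-message $m$ and sees $x$ has posterior odds
$$q\,n_H(m)\Lambda(x):(1-q)\,n_L(m).$$
For other messages, replace $\Lambda(x)$ by $1$.

The mediator is **incentive compatible (IC)** if the plans almost surely use only actions that maximize posterior expected reward plus subsidy. As in [2], an indifferent agent complies. Without subsidies, $R$ is optimal exactly when
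$$w_H\,n_H(m)\Lambda(x)\ \ge\ w_L\,n_L(m), \tag{1}$$
and $S$ is optimal exactly when the reverse weak inequality holds.

The **regret** is the expected loss of reward relative to knowing the state:
$$\mathrm{Reg}=w_H\,E_H\big[\#\{j:a^j=S\}\big]+w_L\,E_L\big[\#\{j:a^j=R\}\big].$$
Let $\mathrm{Reg}_N(\beta)$ be its infimum over IC blind mediators whose expected total subsidy is at most $\beta$. In [2] the budget must hold for every realization. Our lower bounds apply to that requirement too, and the two requirements agree when $\beta=0$.

An **exit** is a pull of $S$ right after a pull of $R$, and a **return** is a pull of $R$ right after a pull of $S$. For $\theta>0$ define
$$\varepsilon(\theta)=F_L(\Lambda\le\theta),\qquad \eta(\theta)=F_H(\Lambda\le\theta),\qquad D(\theta)=E_L\big[(1-\Lambda/\theta)^+\big]=\varepsilon(\theta)-\frac{\eta(\theta)}\theta ,$$
and put $D(\infty)=1$. The function $D$ is nondecreasing, and it is positive for $\theta>\lambda$. We write $d(x,y)$ for the relative entropy of a Bernoulli($x$) distribution with respect to a Bernoulli($y$) distribution. Logarithms are natural.

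## 3 The mediator

A first attempt is to fix a threshold for a disappointing reward. The mediator asks agents to exit after a disappointment and to return after an exit, and it counts exits until it knows the state. This attempt meets three difficulties.

- Being asked is itself informative. An agent uses the intended threshold only if the request is sent in the right proportion in the two states.
- An agent who is told to return knows that his predecessor preferred $S$. Returns can be sustained many times only if the agents who exit are nearly indifferent.
- When $\lambda=0$, no message can keep an agent on $R$ after every possible reward. Exits then continue during exploitation.

### 3.1 An informal description

The mediator has a threshold $\theta\in(0,1)$ with $\varepsilon(\theta)>0$, and an error level $\alpha\in(0,1)$. It has three phases.

- **Testing.** Agents exit when $\Lambda(x)\le\theta$, and every exit is followed by a return. The mediator tracks the likelihood ratio of the actions until it reaches a verdict.
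- **Decoy.** After the verdict, a coin decides whether the mediator will go on sending the testing messages until the end. The bias of the coin makes $\theta$ the agents' own preferred threshold.
- **Exploitation.** If the coin does not select the decoy phase, the mediator acts on its verdict. After verdict $L$ it recommends $S$. After verdict $H$ it lets agents use their preferred threshold, and it recommends a return after any exit.

An agent cannot tell which phase a request to return comes from. The last exit before exploiting verdict $L$ is never followed by such a request. This missing request is what makes the other requests to return good enough news.

### 3.2 Pseudo-code

Write $\varepsilon=\varepsilon(\theta)$ and $\eta=\eta(\theta)$, so that $0<\eta<\varepsilon<1$. There are five messages.

| Message | Predecessor's action | Plan |
|---|---|---|
| *start* | none | pull $R$ |
| *ask* | $R$ | pull $S$ if and only if $\Lambda(x)\le\theta$ |
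| *keep* | $R$ | pull $S$ with probability $\pi^*(x)$ |
| *return* | $S$ | pull $R$ |
| *stop* | $S$ | pull $S$ |

The only subsidy is an amount $s\ge0$ for following *return*. The coin biases $\delta_H,\delta_L$, the plan $\pi^*$ and the amount $s$ are fixed in Lemmas 5.5–5.7.

**The blind innkeeper $BLND(N,\theta,\alpha)$**

1. Set $Z=1$ and $\mathit{phase}=\text{testing}$. Send *start* at stage 1.
2. For $j=2,\dots,N$:
   - If $a^{j-1}=R$, send *keep* when $\mathit{phase}=\text{exploit-}H$, and *ask* otherwise.
   - If $a^{j-1}=S$, send *stop* when $\mathit{phase}=\text{exploit-}L$, and *return* otherwise.
   - If $\mathit{phase}=\text{testing}$ and the message was *ask*:
     - Multiply $Z$ by $\eta/\varepsilon$ if $a^j=S$, and by $(1-\eta)/(1-\varepsilon)$ if $a^j=R$.
     - If $Z\le\alpha$, the verdict is $L$. If $Z\ge1/\alpha$, the verdict is $H$.
     - On reaching verdict $v$, set $\mathit{phase}=\text{decoy}$ with probability $\delta_v$, and $\mathit{phase}=\text{exploit-}v$ otherwise.

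## 4 Main Results and Proof Sketch

**Theorem 4.1.** *In every instance of the model, $\mathrm{Reg}_N(0)=o(N)$.*

The rates require some notation. When $\lambda>0$, put $\varepsilon_0=F_L(\Lambda=\lambda)$ and
$$I_L(x)=\frac{d(x,\lambda x)}{x},\qquad I_H(x)=\frac{d(\lambda x,x)}{\lambda x},\qquad \kappa=\max\Big\{\frac{w_L}{I_L(\varepsilon_0)},\ \frac{w_H}{I_H(\varepsilon_0)}\Big\}.$$
At zero we use the limits $I_L(0)=\lambda-1-\log\lambda$ and $I_H(0)=1/\lambda-1+\log\lambda$. Both functions are positive and continuous on $[0,1)$, and they are nondecreasing because $d$ is convex. They measure the information obtained per exit.

**Theorem 4.2.** *Fix an instance and a budget $\beta\ge0$, and let $N\to\infty$. In parts 1 and 2, assume that $\lambda>0$ and $KL(F_H\|F_L)<\infty$.*

1. *If $\varepsilon_0>0$, then*
$$\mathrm{Reg}_N(\beta)\sim(1+1/\varepsilon_0)\,\kappa\log N .$$
2. *If $\varepsilon(\lambda(1+u))\sim cu^\gamma$ as $u\downarrow0$, for some $c,\gamma>0$, then*
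$$\mathrm{Reg}_N(\beta)\sim\frac{(\kappa\log N)^{1+\gamma}}{c\,\big((1+\gamma)(w_L+\beta)\big)^{\gamma}} .$$
3. *Suppose that under $F_L$ the variable $-\log\Lambda$ has a density for large $y$, with hazard rate $h(y)\sim c\nu y^{\nu-1}$ for some $c>0$ and $\nu>1$. Then*
$$\mathrm{Reg}_N(\beta)=N^{\sigma^*+o(1)},\qquad \sigma^*=\frac1{1+\nu(1+\beta/w_L)} .$$

Each part covers a standard family of rewards.

- **Binary rewards**, as in [2], fall under part 1 with $\lambda=(1-p_H)/(1-p_L)$. The optimal regret is asymptotic to
$$(2-p_L)\max\Big\{\frac{w_L}{d(p_L,p_H)},\ \frac{\lambda\,w_H}{d(p_H,p_L)}\Big\}\log N .$$
The first entry of the maximum is the Lai–Robbins constant [11].
- **Exponential rewards** fall under part 2 with $\lambda=p_L/p_H$, $\gamma=1$ and $c=1/(1-\lambda)$.
- **Gaussian rewards** with a common variance fall under part 3 with $\nu=2$, because $-\log\Lambda$ is Gaussian. The exponent is $1/(3+2\beta/w_L)$. Without payments it is $1/3$ in every instance.

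The lower bounds allow messages that reveal the stage, so they also hold when agents know their stage. The upper bounds use the random order.

**Sketch of proof.** Compare each agent's expected reward with what he would get by copying his predecessor's action. These gains telescope, and their sum is at most $w_L$, which is the value to one agent of knowing the state. A message with threshold $\theta$ contributes $w_LD(\theta)$ for each expected use in state $L$, and any negative contribution must be paid for. So the mediator has a fixed allowance $w_L+\beta$, with which it must buy order $\log N$ units of information. This forces the threshold towards $\lambda$. If $\Lambda$ has no atom there, exits become rare and learning becomes slow.

Consider unit-variance Gaussian rewards with $\Delta=p_H-p_L$ and no payments. Put the threshold $z$ units below $p_L$. An exit carries about $\Delta z$ units of information and uses a fraction of about $\Delta/z$ of the allowance. The total information is therefore about $z^2$. Waiting for the exits takes roughly $e^{z^2/2}$ stages, and wrong verdicts cost roughly $Ne^{-z^2}$. These two costs balance at $N^{1/3}$.

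The mediator $BLND$ attains all three rates. It also proves Theorem 4.1 when $\lambda>0$. For arbitrary distributions with $\lambda=0$ we use a simpler variant.

## 5 Appendix: Proofs

Sections 5.1 and 5.2 concern an arbitrary IC blind mediator with budget $\beta$. Sections 5.3–5.6 analyze $BLND$. Section 5.7 deduces the theorems from three propositions.

Let $k_\omega$ and $\ell_\omega$ be the expected numbers of exits and returns in state $\omega$. Exits and returns alternate, and $a^1$ is independent of the state. Hence $k_\omega-\ell_\omega=P_\omega(a^N=S)-P(a^1=S)$, which gives
$$w_Lk_L-w_Hk_H=(w_L\ell_L-w_H\ell_H)+(w_H-w_L)P(a^1=S)+w_LP_L(a^N=S)-w_HP_H(a^N=S). \tag{2}$$

### 5.1 The total gain from exits

For an $R$-message $m$, let $\varepsilon_m=E_L\pi_m$ and $\eta_m=E_H\pi_m$. Call $m$ *active* if $n_L(m)\varepsilon_m>0$. By absolute continuity, this is equivalent to $n_H(m)\eta_m>0$. Sums over $m$ run over active messages. Let $\theta_m\in(0,\infty]$ be the essential supremum of $\Lambda$ on $\{\pi_m>0\}$, and let $\beta_m$ be the expected total subsidy paid under $m$.

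**Lemma 5.1.** *For active $m$, the plan $\pi_m$ equals $1$ on $\{\Lambda<\theta_m\}$ and $0$ on $\{\Lambda>\theta_m\}$, almost everywhere. In particular $\lambda\varepsilon_m\le\eta_m\le\varepsilon_m$. Moreover,*
$$w_Ln_L(m)\varepsilon_m-w_Hn_H(m)\eta_m\ \ge\ w_Ln_L(m)D(\theta_m)-\beta_m, \tag{3}$$
$$w_L\sum_m n_L(m)D(\theta_m)\le w_L+\beta,\qquad |w_Lk_L-w_Hk_H|\le w_L+\beta . \tag{4}$$

**Proof.** Let $s_R,s_S$ be the subsidies of $m$, and write $n_\omega=n_\omega(m)$. The agent's advantage from pulling $R$ has the sign of $A\Lambda(x)-B$, where
$$A=qn_H(p_H-b+s_R-s_S),\qquad B=(1-q)n_L(b-p_L-s_R+s_S).$$
If $A\le0$, then $B>0$ and $\pi_m\equiv1$. If $A>0$, then IC gives $\theta_m\le B/A$, so $S$ is strictly better wherever $\Lambda<\theta_m$. This proves the threshold form. It follows that $\varepsilon_m-\eta_m/\theta_m=D(\theta_m)$.

On $\{\pi_m>0\}$ we have $A\Lambda\le B$, and this remains true if $s_R$ is replaced by zero. Divide by $\Lambda$ and let $\Lambda$ approach $\theta_m$:
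$$qn_H(p_H-b-s_S)\le(1-q)n_L(b-p_L+s_S)/\theta_m .$$
Multiply by $\eta_m$ and use $\eta_m/\theta_m=\varepsilon_m-D(\theta_m)\le\varepsilon_m$:
$$w_Hn_H\eta_m\le w_Ln_L\big(\varepsilon_m-D(\theta_m)\big)+s_S\big(qn_H\eta_m+(1-q)n_L\varepsilon_m\big).$$
The last term is at most $\beta_m$, which proves (3).

In (2), the term $w_L\ell_L-w_H\ell_H$ is the total expected reward that returning agents give up by not pulling $S$. By IC it is at most their expected subsidy. In the same way, $(w_H-w_L)P(a^1=S)$ is at most the expected subsidy of the first agent. Therefore
$$w_Lk_L-w_Hk_H\le w_L+\beta-\sum_m\beta_m .$$
Combining this with the sum of (3) over $m$ gives both parts of (4). ∎

### 5.2 The information that exits must carry

**Lemma 5.2.** *We have*
$$\mathrm{Reg}\ge w_L\sum_mn_L(m)+w_Hk_H, \tag{5}$$
$$\min\Big\{\sum_m n_L(m)\,d(\varepsilon_m,\eta_m),\ \sum_m n_H(m)\,d(\eta_m,\varepsilon_m)\Big\}\ \ge\ \log\frac{w_LN}{\mathrm{Reg}}-2 . \tag{6}$$

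**Proof.** Every $R$-message follows a pull of $R$, and every exit is a pull of $S$. This gives (5).

Condition on $(\phi,a^1,\dots,a^{j-1})$. If the next message is an active $m$, then $a^j=S$ with probability $\varepsilon_m$ in state $L$ and $\eta_m$ in state $H$. Otherwise the law of $a^j$ is the same in both states. By the chain rule, the sums in (6) are the two relative entropies between the laws of $(\phi,a^1,\dots,a^N)$ in the two states.

Let $y_\omega$ be the probability of $S$ at a uniformly random stage. By data processing, the sums are at least $d(y_L,y_H)$ and $d(y_H,y_L)$, respectively. Put $x=\mathrm{Reg}/(w_LN)$. We may assume $x<1$, since otherwise (6) is trivial. We have $y_H\le x$ and $1-y_L\le x$. So both divergences are at least $(1-x)\log(1/x)-\log2\ge\log(1/x)-2$. ∎

### 5.3 The testing phase

We turn to $BLND(N,\theta,\alpha)$. Define
$$n^*=\max\left\{\frac{\log\frac1\alpha+\log\frac\varepsilon\eta}{d(\varepsilon,\eta)},\ \ \theta r\,\frac{\log\frac1\alpha+\log\frac{1-\eta}{1-\varepsilon}}{d(\eta,\varepsilon)}\right\},\qquad \xi=\frac\alpha\theta+\frac{n^*}{\theta N}+\alpha N\,F_L(\Lambda\le2\alpha).$$
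Note that $n^*\ge1$, because $d(\varepsilon,\eta)\le\varepsilon\log(\varepsilon/\eta)$. Let $T_\omega$ be the expected number of *ask* messages during testing.

**Lemma 5.3.** *$T_L\le n^*$ and $\theta rT_H\le n^*$.*

**Proof.** Given the state, the responses to successive *ask* messages are independent and identically distributed. The number of responses used in the test is a bounded stopping time. Wald's identity, applied to the final value of $Z$, gives
$$T_L\,d(\varepsilon,\eta)=E_L[-\log Z],\qquad T_H\,d(\eta,\varepsilon)=E_H[\log Z].$$
That final value lies between $\alpha\eta/\varepsilon$ and $(1-\eta)/(\alpha(1-\varepsilon))$. ∎

**Lemma 5.4.** *In each state, the wrong verdict has probability at most $\alpha$. Also $n_H(\mathit{stop})\le\alpha\,n_L(\mathit{stop})$.*

*Consider either the decoy phase after a verdict $v$, or the exploitation phase after $v=H$. The expected number of $R$-messages sent in this phase in the state other than $v$ is at most $2\alpha$ times that in state $v$.*

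**Proof.** The variable $Z$ is the likelihood ratio of the history up to the verdict. So for any function $g\ge0$ of that history and the coin,
$$E_{v'}[g;\ \text{verdict }v]\le\alpha\,E_v[g;\ \text{verdict }v],\qquad v'\ne v .$$
Taking $g=1$, and then taking $g$ to be the number of *stop* messages, proves the first two claims.

For the last claim, let $g$ be the number of stages from the first $R$-message of the phase through stage $N$, or zero if there is no such message. This number is determined by the history up to the verdict and the coin. Every exit in the phase is followed at once by a return, unless the game ends. So the number of $R$-messages lies between $g/2$ and $g$, and the claim follows. ∎

### 5.4 Choosing the coins

From here on, $n_\omega$ without an argument denotes $n_\omega(\mathit{ask})$.

**Lemma 5.5.** *If $\xi\le1/(12r)$, there are $\delta_H,\delta_L\in[0,1]$ such that*
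$$n_L=\theta r\,n_H\le\frac{n^*}{1-2r\xi}.$$

**Proof.** Put $\rho=\theta r$, $\zeta=2r\xi$ and $\bar n=n^*/(1-\zeta)$. Both $2\alpha/\rho$ and $2\alpha\rho$ are at most $\zeta$. The hypothesis gives $\alpha\le1/12$, $N\ge12$ and $\bar n\le\theta N/10$.

Suppose first that $T_L\ge\rho T_H$. Set $\delta_L=0$ and vary $\delta_H$. By Lemma 5.4, $n_L\le T_L+2\alpha n_H$. Whenever $n_L\ge\rho n_H$, this gives $n_L\le n^*+\zeta n_L$, and hence
$$\rho n_H\le n_L\le\bar n .$$
The inequality $n_L\ge\rho n_H$ holds at $\delta_H=0$. It fails at $\delta_H=1$, because then $n_H\ge(1-\alpha)(N-1)/2\ge N/3$ and so $\rho n_H>\bar n$. Both counts are affine in $\delta_H$, so equality holds at some $\delta_H$.

Suppose now that $T_L<\rho T_H$. Set $\delta_H=0$ and vary $\delta_L$. Now $n_H\le T_H+2\alpha n_L$. Whenever $n_L\le\rho n_H$, this gives $\rho n_H\le n^*+\zeta\rho n_H$, and hence
$$n_L\le\rho n_H\le\bar n .$$
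The inequality $n_L\le\rho n_H$ holds at $\delta_L=0$. It fails at $\delta_L=1$, where $n_L\ge N/3$. Again equality holds in between. ∎

### 5.5 The exploitation plan

For $y\in[0,1]$, let $\pi^y$ be the threshold plan with $E_L\pi^y=y$. It exits on the lowest values of $\Lambda$, randomizing at an atom if necessary. Its exit probability in state $H$ is the integral over $[0,y]$ of the quantile function of $\Lambda$ under $F_L$. This is continuous in $y$.

**Lemma 5.6.**

*(a) Consider a family of mediators indexed by $y\in[0,1]$, in which an unsubsidized $R$-message $m$ carries the plan $\pi^y$. Suppose that $n_H(m)$ and $n_L(m)$ are positive and continuous in $y$. Then for some $y$, the plan $\pi^y$ is a best response to $m$.*

*(b) In $BLND$, the plan $\pi^*$ can be chosen to be a best response to keep. The expected numbers $k'_\omega$ of exits under keep then satisfy $w_Hk'_H\le w_Lk'_L\le w_L\xi$.*

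**Proof.** (a) Put $\psi(y)=w_Ln_L(m)/(w_Hn_H(m))$. By (1), the plan $\pi^y$ is a best response exactly when
$$y\in\big[F_L(\Lambda<\psi(y)),\ F_L(\Lambda\le\psi(y))\big].$$
The right side is a correspondence on $[0,1]$ with a closed graph and nonempty interval values. By Kakutani's theorem [8] it has a fixed point.

(b) Whether *keep* is sent with positive probability does not depend on $\pi^*$. If it is not, there is nothing to prove. Otherwise each $n_\omega(\mathit{keep})$ is positive and is a polynomial in the exit probability, so (a) applies.

Lemma 5.4 gives $\psi(y)\le2\alpha$ and $n_L(\mathit{keep})\le\alpha N$. Hence $k'_L\le\alpha N F_L(\Lambda\le2\alpha)\le\xi$. Finally, $E_H\pi^y\le\psi(y)\,y$ gives $w_Hk_H'\le w_Lk_L'$. ∎

The choice of $\pi^*$ does not affect the number of *ask* messages, so Lemma 5.5 remains valid.

### 5.6 Subsidies and regret

**Lemma 5.7.** *There is a constant $C$, depending only on $r$, with the following property. If $\xi\le1/C$, then $BLND(N,\theta,\alpha)$ is IC for a suitable $s$, and*
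$$\text{expected subsidy}\ \le\ w_L\big[(1+C\xi)\,n^*D(\theta)-1+C\xi\big]^+, \tag{7}$$
$$\mathrm{Reg}\ \le\ w_L\big[(1+C\xi)(1+\varepsilon)\,n^*+C(1+\alpha N)\big]. \tag{8}$$

**Proof.** Implied constants in this proof depend only on $r$. Take $C\ge12r$, and choose the coins and $\pi^*$ by Lemmas 5.5 and 5.6. We check the five messages.

- *Start* is followed because $r>1$.
- *Ask* is followed by (1), because $w_Ln_L=\theta w_Hn_H$.
- *Keep* is followed by Lemma 5.6.
- *Stop* is followed by Lemma 5.4, because $r\alpha\le1$.
- *Return*, if it is ever sent, is followed when $s=(w_L\ell_L-w_H\ell_H)^+/(q\ell_H+(1-q)\ell_L)$.

With this $s$, the expected subsidy is $(w_L\ell_L-w_H\ell_H)^+$. We bound it through (2). Exits under *ask* contribute $w_Ln_L(\varepsilon-\eta/\theta)=w_Ln_LD(\theta)$ to $w_Lk_L-w_Hk_H$. Exits under *keep* contribute at most $w_L\xi$.

If stage $N$ is not in an exploitation phase, then at least $(N-1)/2$ *ask* messages are sent. Lemma 5.5 gives $n_H,n_L=O(\xi N)$. By Markov's inequality, this event has probability $O(\xi)$ in each state. Therefore
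$$P_L(a^N=R)\le O(\xi)+\alpha=O(\xi),\qquad P_H(a^N=S)\le O(\xi)+\alpha+k_H'=O(\xi).$$
Since $a^1=R$, identity (2) yields
$$w_L\ell_L-w_H\ell_H\le w_L\big(n_LD(\theta)-1+O(\xi)\big).$$
Together with Lemma 5.5, this proves (7).

In state $L$, the expected number of risky pulls is at most $1+n_L+\alpha N$. In state $H$, the expected number of safe pulls is at most $k_H+\alpha N$, and $w_Hk_H\le w_L(\varepsilon n_L+\xi)$. Adding these bounds with weights $w_L$ and $w_H$ proves (8). ∎

### 5.7 Proof of the main theorems

We first record some limits for $\lambda>0$. We have $\lambda\varepsilon\le\eta\le\theta\varepsilon$. So as $\theta\downarrow\lambda$,
$$\varepsilon\to\varepsilon_0,\qquad \frac{d(\varepsilon,\eta)}\varepsilon\to I_L(\varepsilon_0),\qquad \frac{d(\eta,\varepsilon)}\varepsilon\to\lambda I_H(\varepsilon_0),\qquad \frac{D(\theta)}\varepsilon\to0 . \tag{9}$$
If $\varepsilon_0>0$, these limits are the values at $\theta=\lambda$.

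**Learning without payments.**

**Proposition 5.8.** *Theorem 4.1 holds.*

**Proof.** *Case $\lambda>0$.* Fix $\alpha<\lambda/(4C)$, so that $F_L(\Lambda\le2\alpha)=0$. By (9), $\varepsilon n^*$ stays bounded as $\theta\downarrow\lambda$, and so $n^*D(\theta)\to0$. Fix $\theta\in(\lambda,1)$ with $n^*D(\theta)\le1/4$.

For large $N$ we have $C\xi\le1/2$. Then (7) is zero, and (8) gives $\limsup_N\mathrm{Reg}_N(0)/N\le Cw_L\alpha$. Since $\alpha$ can be arbitrarily small, the claim follows.

*Case $\lambda=0$.* We use a mediator with a single $R$-message, *ask*, carrying a plan $\pi^y$. Let $\varepsilon=y$ and $\eta$ now denote the exit probabilities of this plan. The mediator starts with $R$ and updates $Z$ after every *ask*. After an exit, it moves permanently to *stop* with probability $\chi(Z)$, and otherwise it sends *return*. Here $\chi$ is a continuous function into $[0,1]$ that equals $1$ on $[0,1/r]$ and $0$ on $[r^{-1/2},\infty)$.

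The probability of each action history is continuous in $y$. This includes the endpoints, since a history on which $Z$ is undefined there has probability tending to zero. Choose $y$ by Lemma 5.6(a), and let $\theta_N=w_Ln_L/(w_Hn_H)$ be the agents' threshold.

A response $R$ does not decrease $Z$. So $rZ\ge1$ whenever *ask* or *return* is sent. Since $Z$ is the likelihood ratio of the mediator's history, *return* is IC without a subsidy, and $\theta_N\le1$.

We claim that $\theta_N\to0$. Otherwise $\theta_N\ge\theta_0$ along a subsequence, for some $\theta_0\in(0,1)$. Along it,
$$\eta\ge F_H(\Lambda<\theta_0)>0,\qquad \varepsilon-\eta\ge E_L[1-\Lambda;\ \Lambda<\theta_0]>0 .$$
Since $Z\ge\eta/r$ at all times, Wald's identity gives $n_Ld(\varepsilon,\eta)\le\log(r/\eta)$. Thus $n_L=O(1)$. In state $H$ the mediator stops with probability at most $r^{-1/2}$, so $n_H\ge(1-r^{-1/2})(N-1)/2$. Hence $\theta_N=O(1/N)$, a contradiction.

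An exit multiplies $Z$ by $\eta/\varepsilon\le\theta_N$, and $Z\le1$ at a stop. In state $L$, the process $Z$ is a nonnegative martingale of mean one. Its maximal inequality gives
$$P_H(\text{stop})=E_L[Z;\ \text{stop}]\le\sqrt{\theta_N}+P_L\big(\sup Z\ge\theta_N^{-1/2}\big)\le2\sqrt{\theta_N}.$$
So in state $H$, the expected number of safe pulls is at most $(\theta_N+2\sqrt{\theta_N})N$. In state $L$, the expected number of risky pulls is at most $1+n_L\le1+r\theta_NN$. Both are $o(N)$.

Finally, $n_H(\mathit{stop})=o(N)$, while $n_L(\mathit{stop})\ge N-1-2n_L=N-o(N)$. So *stop* is IC for large $N$. ∎

**Likelihood ratios bounded away from zero.**

**Proposition 5.9.** *Parts 1 and 2 of Theorem 4.2 hold.*

**Proof.** In part 2, the formula $D(\theta)=\theta^{-1}\int_0^\theta\varepsilon(t)\,dt$ gives
$$D(\lambda(1+u))\sim\frac{cu^{1+\gamma}}{1+\gamma}\qquad(u\downarrow0). \tag{10}$$

*Upper bounds.* Take $\alpha=1/N$. If $\theta\to\lambda$, then (9) gives $w_L\varepsilon n^*\sim\kappa\log N$. In both choices below, $n^*$ is polylogarithmic in $N$, so $\xi\to0$.

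For part 1, take $\theta=\lambda$. Then $D(\theta)=0$, so no subsidy is needed, and (8) is the claimed bound.

For part 2, fix $\tau\in(0,1)$ and take $\theta=\lambda(1+u)$ with
$$u=\frac{(1-\tau)(1+\gamma)(w_L+\beta)}{\kappa\log N}.$$
By (10), $w_Ln^*D(\theta)\to(1-\tau)(w_L+\beta)$. So (7) is at most $\beta$ for large $N$. By (8), the regret is at most $(1+o(1))\kappa\log N/(cu^\gamma)$. Now let $\tau\downarrow0$.

*Lower bounds.* By the upper bounds, it suffices to consider sequences of mediators with $\mathrm{Reg}\le N^{o(1)}$. Fix $u>0$ with $\bar\theta=\lambda(1+u)<1$, and put $\bar\varepsilon=\varepsilon(\bar\theta)$. Call an active message *low* if $\theta_m\le\bar\theta$, and *high* otherwise. Implied constants may depend on $u$.

For high messages, $D(\theta_m)\ge D(\bar\theta)>0$. So (4) gives $\sum_{\rm high}n_L(m)=O(1)$. Then (3) and $\eta_m\ge\eta(\bar\theta)>0$ give $\sum_{\rm high}n_H(m)=O(1)$. We also have $d(\varepsilon_m,\eta_m)\le\log(1/\lambda)$ and $d(\eta_m,\varepsilon_m)\le KL(F_H\|F_L)$. Hence high messages contribute $O(1)$ to both sums in (6).

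For low messages, $\lambda\varepsilon_m\le\eta_m\le\varepsilon_m\le\bar\varepsilon$. Therefore
$$d(\varepsilon_m,\eta_m)\le d(\varepsilon_m,\lambda\varepsilon_m)\le\varepsilon_mI_L(\bar\varepsilon),\qquad d(\eta_m,\varepsilon_m)\le d(\lambda\varepsilon_m,\varepsilon_m)\le\eta_mI_H(\bar\varepsilon).$$
By (6), $k_\omega\ge(1-o(1))\log N/I_\omega(\bar\varepsilon)$ in both states. By (4), $w_Lk_L$ and $w_Hk_H$ differ by $O(1)$. Letting $u\downarrow0$, we obtain
$$\min\{w_Lk_L,\ w_Hk_H\}\ge(\kappa-o(1))\log N . \tag{11}$$
For each fixed $u$, we also have $\sum_{\rm low}n_L(m)\varepsilon_m=k_L-O(1)$.

In part 1, inequality (5) gives
$$\mathrm{Reg}\ge w_L\,\frac{k_L-O(1)}{\bar\varepsilon}+w_Hk_H .$$
Apply (11) and let $u\downarrow0$.

In part 2, fix $A>c(1+\gamma)^\gamma$. If $u$ is small enough, (10) gives $\varepsilon_m^{1+\gamma}\le A\,D(\theta_m)^\gamma$ for all low $m$. Hölder's inequality, followed by (4) and (5), yields
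$$\Big(w_L\sum_{\rm low}n_L(m)\varepsilon_m\Big)^{1+\gamma}\le A\Big(w_L\sum_mn_L(m)D(\theta_m)\Big)^{\gamma}\Big(w_L\sum_mn_L(m)\Big)\le A\,(w_L+\beta)^\gamma\,\mathrm{Reg}.$$
Apply (11) and let $A\downarrow c(1+\gamma)^\gamma$. ∎

**Gaussian-type tails.**

**Proposition 5.10.** *Part 3 of Theorem 4.2 holds.*

**Proof.** Write $\theta=e^{-y}$, $\varepsilon=\varepsilon(\theta)$ and $\eta=\eta(\theta)$, and let $y\to\infty$. Integrating the hazard rate gives $\log(1/\varepsilon)\sim cy^\nu$. In particular, $KL(F_L\|F_H)$ is finite. Next,
$$\frac{D(\theta)}\varepsilon=\int_0^\infty\exp\Big(-v-\int_y^{y+v}h\Big)\,dv\ \sim\ \frac1{h(y)} .$$
This holds because $h\ge(1-o(1))h(y)$ on $[y,\infty)$, $h\le(1+o(1))h(y)$ on $[y,y+1]$, and $h(y)\to\infty$. Consequently $\eta=\theta(\varepsilon-D(\theta))\sim\theta\varepsilon$, and
$$d(\varepsilon,\eta)\sim\varepsilon y,\qquad d(\eta,\varepsilon)\sim\varepsilon,\qquad \frac{d(\varepsilon,\eta)}{D(\theta)}\sim y\,h(y)\sim\nu\log\frac1\varepsilon . \tag{12}$$
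Put $B=1+\beta/w_L$, so that $\sigma^*$ solves $1-\sigma=\nu\sigma B$.

*Upper bound.* Fix $\sigma\in(\sigma^*,1)$. Choose $\theta$ so that $\varepsilon=N^{-\sigma}$, and take $\alpha=N^{\sigma-1}$. Then $y=\Theta((\log N)^{1/\nu})$, so $\theta=N^{-o(1)}$ and $\theta y\to0$.

By (12), the first entry in the definition of $n^*$ dominates. Thus
$$n^*\sim\frac{(1-\sigma)\log N}{d(\varepsilon,\eta)}=N^{\sigma+o(1)},\qquad n^*D(\theta)\to\frac{1-\sigma}{\nu\sigma}<B .$$
We also have $F_L(\Lambda\le2\alpha)=\exp(-\Theta(\log^\nu N))$, so $\xi\to0$. By Lemma 5.7, for large $N$ the mediator is IC, pays at most $\beta$ in expectation, and has regret at most $N^{\sigma+o(1)}$.

*Lower bound.* Fix $\sigma\in(0,\sigma^*)$, and choose $\nu'>\nu$ with $\nu'\sigma B<1-\sigma$. By (12), there is $\theta_0>0$ such that $\Lambda$ has no atoms in $(0,\theta_0]$ and, for all $\theta\le\theta_0$,
$$d(\varepsilon,\eta)\le\nu'D(\theta)\log(1/\varepsilon)\qquad\text{and}\qquad d(\varepsilon,\eta)\le\varepsilon\log(1/\varepsilon).$$
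We claim that for large $N$, every active message of every IC blind mediator satisfies
$$d(\varepsilon_m,\eta_m)\le\nu'\sigma\,D(\theta_m)\log N+N^{-\sigma}\log N . \tag{13}$$
There are three cases.

- If $\theta_m\le\theta_0$ and $\varepsilon_m\ge N^{-\sigma}$, use the first inequality.
- If $\theta_m\le\theta_0$ and $\varepsilon_m<N^{-\sigma}$, use the second inequality and the fact that $x\log(1/x)$ increases near zero.
- If $\theta_m>\theta_0$, use $d(\varepsilon_m,\eta_m)\le KL(F_L\|F_H)$ and $D(\theta_m)\ge D(\theta_0)>0$.

Multiply (13) by $n_L(m)$ and sum over $m$. By (4), (5) and (6),
$$\log\frac{w_LN}{\mathrm{Reg}}-2\ \le\ \nu'\sigma B\log N+\frac{\mathrm{Reg}}{w_L}\,N^{-\sigma}\log N .$$
If $\mathrm{Reg}\le N^\sigma/\log N$, this gives $(1-\sigma)\log N\le\nu'\sigma B\log N+O(1)$, which is false for large $N$. Hence $\mathrm{Reg}_N(\beta)\ge N^\sigma/\log N$ for all large $N$.

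Letting $\sigma$ tend to $\sigma^*$ in both bounds completes the proof. ∎

Propositions 5.8–5.10 together establish Theorems 4.1 and 4.2. For the chain rule and the data processing inequality used in Lemma 5.2, see [7].

## References

[1] D. Acemoglu, M. Dahleh, I. Lobel and A. Ozdaglar. Bayesian learning in social networks. *Review of Economic Studies*, 2011.

[2] G. Bahar, R. Smorodinsky and M. Tennenholtz. Recommendation systems and self motivated users. arXiv:1807.01732, 2018. See also: Social learning and the innkeeper's challenge, *EC*, 2019.

[3] A. Banerjee and D. Fudenberg. Word-of-mouth learning. *Games and Economic Behavior*, 2004.

[4] D. Chakarov, L. Cohen and N. Srebro. On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300, 2026.

[5] A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

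[6] J. Glazer, I. Kremer and M. Perry. Crowd learning without herding: a mechanism design approach. Working paper, 2015.

[7] R. M. Gray. *Entropy and Information Theory*. Springer, second edition, 2011.

[8] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 1941.

[9] J. Komiyama and S. Noda. Deviation-based learning: training recommender systems using informed user choice. arXiv:2109.09816, 2021.

[10] I. Kremer, Y. Mansour and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 2014.

[11] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[12] Y. Mansour, A. Slivkins and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *EC*, 2015.

[13] I. Monzón and M. Rapp. Observational learning with position uncertainty. *Journal of Economic Theory*, 2014.

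[14] R. Ramalingam, O. Bastani and A. Roth. Prior-agnostic incentive-compatible exploration. arXiv:2602.20465, 2026.

[15] L. Smith, P. N. Sørensen and J. Tian. Informational herding, optimal experimentation, and contrarianism. *Review of Economic Studies*, 2021.

[16] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 1945.

[17] A. Wolitzky. Learning from others' outcomes. *American Economic Review*, 2018.
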